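\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Find}{\textsc{Find}}

\begin{document}
\title{Exact Structural Risk Minimization for Metric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-margin classification in a metric space requires choosing a margin, together with a set of sample points to discard. Gottlieb, Kontorovich and Krauthgamer [IEEE Trans.\ Info.\ Theory, 2014] showed that low doubling dimension makes the best choice easy to approximate. Known exact algorithms take at least cubic time and make no use of the dimension.

We ask whether the dimension helps the exact problem, and find that it is worth a factor of $n^{1/d}$. For $n$ points of doubling dimension $d\ge1$, an elementary deterministic algorithm minimizes the risk bound exactly in time $\tilde O(n^{3-1/d})$. The optimal training error at all margins of a geometric grid with ratio $1+\eps$ can be computed in time $(n^2+n^{2-1/d}/\eps)n^{o(1)}$. For every integer $d\ge2$, we match both bounds by conditional lower bounds for algorithms that avoid fast matrix multiplication. With fast matrix multiplication, we break the cubic barrier in every metric space: the entire regularization path, or equivalently the bottleneck matchings of all cardinalities, can be computed in time $O(n^{2.786})$.
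\end{abstract}

\section{Introduction}

Strings, images and time series often come with a natural distance but no natural inner product. Von Luxburg and Bousquet \cite{vLB} showed that margin-based classification survives in this setting, with the $(2/\gamma)$-Lipschitz functions serving as the classifiers of margin $\gamma$. Gottlieb, Kontorovich and Krauthgamer \cite{GKK} then gave a generalization bound of the form $(k(\gamma)+\phi(\gamma))/n$. Here $k(\gamma)$ is the least number of training errors at margin $\gamma$, and the penalty $\phi(\gamma)$ decreases with the margin at a rate set by the doubling dimension. Minimizing this bound over $\gamma$ is the problem of Structural Risk Minimization (SRM).

It is observed in \cite{GKK} that $k(\gamma)$ is the size of a maximum matching in a bipartite graph. This leads to an exact algorithm with runtime $O(n^{4.373})$, and to an approximation scheme that evaluates $k$ on a geometric grid of margins. In doubling spaces, that paper also achieves a $2(1+\eps)$-approximation in near-linear time. The exact runtime can be lowered to $O(n^3)$ by the classical augmenting path method for bottleneck assignment \cite{DZ}, and to our knowledge nothing polynomially faster is known for any bound on the doubling dimension. Modern flow algorithms \cite{CKL,vdB} compute one value of $k$ in time $n^{2+o(1)}$, but the objective may have $\Theta(n)$ local minima.

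Does low doubling dimension make \emph{exact} SRM any cheaper? There is reason for doubt. The doubling property is normally exploited by rounding points to a net, and exact proximity problems can remain as hard as in general metrics \cite{HM}. In our setting, every ordering of the distances between the two classes can be realized in doubling dimension $1$ (Lemma~\ref{lem:clusters}). Thus the dimension places no restriction at all on the nested sequence of graphs that defines $k$.

\paragraph{Our contribution}
We show that the dimension helps nonetheless, and we determine by how much. Although it does not restrict which graphs occur, it restricts the range of margins over which they can stay complicated. In Section~\ref{sec:compress} we construct one ordering of the sample in which, on average over the margin, the neighbors of a point form only $\tilde O(n^{1-1/d})$ intervals.

In Section~\ref{sec:srm} we use this ordering to (i) solve SRM exactly in time $\tilde O(n^{3-1/d})$, with no hidden dependence on $d$, and (ii) compute $k$ exactly on a grid of ratio $1+\eps$ in time $(n^2+n^{2-1/d}/\eps)n^{o(1)}$. In particular, a grid as fine as $\eps=n^{-1/d}$ costs essentially the same as a single margin.

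Section~\ref{sec:lower} gives matching lower bounds for every integer $d\ge2$. They are conditional, and concern algorithms that avoid fast matrix multiplication. The bound for the grid rests on the standard conjecture about triangle detection. The bound for SRM rests on a less standard assumption, about searching a batch of graphs for a simplicial vertex.

Finally, Section~\ref{sec:path} shows what fast matrix multiplication adds. In an arbitrary metric space we compute the whole function $k$, with an optimal classifier for each of its values, in deterministic time $O(n^{2.786})$. This appears to be the first truly subcubic algorithm for the bottleneck matchings of all cardinalities in a bipartite graph.

\section{Definitions and notation}\label{sec:defn}

\paragraph{Notation}
The symbol $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. Real arithmetic (including logarithms and rounding) has unit cost, as does evaluating a distance or a penalty. We write $\nu(H)$ for the maximum size of a matching in a graph or edge set $H$, and $\omega$ for the exponent of matrix multiplication.

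\paragraph{Doubling dimension}
Throughout, $(\X,\rho)$ is a metric space scaled to have diameter at most $1$, and balls are closed. The space has doubling dimension at most $d$ if each ball is contained in the union of at most $2^d$ balls of half its radius. We always take $d\ge1$.

\paragraph{Margins and matchings}
A sample consists of $n\ge3$ distinct points of $\X$, divided into nonempty classes $U$ (label $+1$) and $V$ (label $-1$). A function $f:\X\to\mathbb R$ errs on a point $x$ with label $y$ if $yf(x)<1$. For $\gamma\in(0,\infty]$, let $k(\gamma)$ be the least number of errors of a $(2/\gamma)$-Lipschitz function. We call $k$ the \emph{regularization path}.

The \emph{conflict graph} $G_\gamma$ joins $u\in U$ to $v\in V$ when $\rho(u,v)<\gamma$. The errors must form a vertex cover of $G_\gamma$. Conversely, the labels outside any vertex cover extend to a $(2/\gamma)$-Lipschitz function. K\"onig's theorem therefore gives $k(\gamma)=\nu(G_\gamma)$ \cite[Section 5]{GKK}, and we specify a classifier by a margin and a vertex cover.

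Let $\mu=\min\{|U|,|V|\}$. For $1\le j\le\mu$, the \emph{bottleneck value} $\beta_j$ is the minimum, over matchings of size $j$ between $U$ and $V$, of the length of the longest edge. Put $\beta_{\mu+1}=\infty$. Then $k(\gamma)=|\{j:\beta_j<\gamma\}|$. The \emph{$\eps$-grid} consists of the margins $(1+\eps)^{-i}$, $i=0,1,\ldots$, that exceed $1/n$.

\paragraph{Penalties}
The penalty in the bound of \cite{GKK}, for confidence parameter $\delta\in(0,1)$, is
\begin{equation}\label{eq:phi}
\phi(\gamma)=\sqrt{2n\Big(D\ln\frac{34en}{D}\,\log_2(578n)+\ln\frac4\delta\Big)},
\qquad D=(32/\gamma)^d .
\end{equation}
We truncate both $D$ and $\phi$ at $n$, where the bound becomes vacuous. Wherever $\phi(\gamma)<n$ we have $D<n$, and differentiation gives
\begin{equation}\label{eq:slope}
-\gamma\phi'(\gamma)=\frac{d\,\phi(\gamma)}2\cdot\frac{x}{x+1+y},
\qquad x=\ln\frac{34n}D>3,\quad y=\frac{\ln(4/\delta)}{D\log_2(578n)} .
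\end{equation}
Call a function $\psi$ \emph{$\Lambda$-regular} if it is constant on $(0,1/n]$ and $|\psi(\gamma)-\psi(\gamma')|\le\Lambda|\ln(\gamma/\gamma')|$ for all $\gamma,\gamma'\in(0,1]$. A \emph{penalty} is any nonincreasing, $dn$-regular function $\phi:(0,\infty]\to[0,n]$. By \eqref{eq:slope}, this includes \eqref{eq:phi}. \emph{Exact SRM} asks for
\[
\OPT=\min_{0<\gamma\le\infty}\big(k(\gamma)+\phi(\gamma)\big)
\]
and a classifier attaining it. Since $k(\beta_{j+1})\le j$, and $k(\gamma)=j$ forces $\gamma\le\beta_{j+1}$, we have
\begin{equation}\label{eq:opt}
\OPT=\min_{0\le j\le\mu}\big(j+\phi(\beta_{j+1})\big).
\end{equation}

\paragraph{Searches}
Let $M$ be a matching in a bipartite graph $H$ on $U\cup V$. A \emph{search} is the usual procedure for finding an augmenting path, which we phrase as in \cite{EIK}. It keeps a set $W$, initially $V$, and a queue that initially holds the unmatched vertices of $U$. The operation $\Find(u)$ returns a neighbor of $u$ in $W$, or reports that none exists. For each $u$ taken from the queue, we call $\Find(u)$ until it fails. Each returned vertex is deleted from $W$, and its mate joins the queue. If it has no mate, the search \emph{succeeds}, and parent pointers give an augmenting path.

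Otherwise the search \emph{fails}. In that case, let $R$ be the set of vertices ever queued. Then $(U\setminus R)\cup(V\setminus W)$ is a vertex cover of size $|M|$. Thus a search succeeds exactly when $\nu(H)>|M|$. It makes at most $n$ calls to $\Find$ and does $O(n)$ other work.

\paragraph{Maximum flow}
We use the following result of \cite{vdB}, which builds on \cite{CKL}. In a directed network with $m$ arcs and polynomially bounded integer capacities, an integral maximum flow can be computed in deterministic time $m^{1+o(1)}$.

\section{Compressing the conflict graphs}\label{sec:compress}

In this section, we represent many conflict graphs at once in little space. We first find an ordering of $V$ along which the distance from any fixed point varies slowly on a logarithmic scale. For $u\in\X$, write $\rho_u(v)=\max\{\rho(u,v),1/n\}$.

\begin{lem}\label{lem:order}
Let $\X$ have doubling dimension at most $d$. In time $O(n^2)$ one can find an ordering $v_1,v_2,\ldots$ of $V$ such that for every $u\in\X$,
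\[
\sum_i\big|\ln\rho_u(v_i)-\ln\rho_u(v_{i+1})\big|=O(n^{1-1/d}\log^3n).
\]
The implied constant is absolute.
\end{lem}

\begin{proof}
Insert the points of $V$ one at a time, and let the parent $\pi(v)$ of each point after the first be its nearest predecessor. Write $\ell(v)=\rho(v,\pi(v))$. Any two non-root points satisfy
\begin{equation}\label{eq:sep}
\rho(v,v')\ge\min\{\ell(v),\ell(v')\},
\end{equation}
because the earlier one was a candidate parent for the later one. We output a preorder traversal of this tree. The tree paths between consecutive points use each edge at most twice in total. Hence the sum in the lemma is at most $2\sum_v\Delta(v)$, where $v$ ranges over non-root points and $\Delta(v)=|\ln\rho_u(v)-\ln\rho_u(\pi(v))|$.

Let $a(v)=\min\{1,\ell(v)/\rho_u(v)\}$. The function $\rho_u$ is $1$-Lipschitz, so $a(v)\le1/2$ implies $\Delta(v)\le-\ln(1-a(v))\le2a(v)$. Its values lie in $[1/n,1]$, so $\Delta(v)\le\ln n$ always. In all cases $\Delta(v)\le2a(v)\ln n$.

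Divide the points into $O(\log n)$ shells $\{v:R/2<\rho_u(v)\le R\}$, with $R$ a power of $2$. Fix a shell and a number $a\in(0,1]$. The points of the shell with $a(v)\ge a$ lie in the ball of radius $R$ around $u$, and by \eqref{eq:sep} their mutual distances exceed $aR/2$. Applying the doubling property $\lceil\log_2(4/a)\rceil$ times covers this ball by at most $(8/a)^d$ balls of radius at most $aR/4$. Each of these holds at most one such point. Consequently the $i$th largest value of $a(v)$ in the shell is at most $8i^{-1/d}$, and the values in the shell sum to at most
\[
8\sum_{i\le n}i^{-1/d}\le 8n^{1-1/d}\sum_{i\le n}\frac1i=O(n^{1-1/d}\log n).
\]
Summing over the shells proves the lemma.
\end{proof}

The \emph{interval form} of a bipartite graph on $U\cup V$ lists, for each $u\in U$, the maximal intervals of this ordering that consist of neighbors of $u$.

\begin{cor}\label{cor:intervals}
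Let $\X$ have doubling dimension at most $d$, and let $\psi$ be $\Lambda$-regular. For $j=0,\ldots,q$, let $H_j$ consist of the pairs $uv$ with $\psi(\rho(u,v))<j$, and let $I_j$ be the number of intervals in its interval form. Then
\[
\sum_jI_j=\tilde O(n^2+nq+\Lambda n^{2-1/d}),
\]
and all the interval forms can be computed in time $O(n^2+nq+\sum_jI_j)$.
\end{cor}

\begin{proof}
Call $(u,i,j)$ a \emph{boundary} if exactly one of $v_i,v_{i+1}$ is adjacent to $u$ in $H_j$. For fixed $u$ and $i$, the boundaries correspond to the integers $j\in[0,q]$ in a half-open interval with endpoints $\psi(\rho_u(v_i))$ and $\psi(\rho_u(v_{i+1}))$. There are at most $1+\Lambda|\ln\rho_u(v_i)-\ln\rho_u(v_{i+1})|$ of these, and they can be listed in constant time each. By Lemma~\ref{lem:order}, there are $\tilde O(n^2+\Lambda n^{2-1/d})$ boundaries in all. For fixed $u$ and $j$, the boundaries and the status of $v_1$ determine the intervals, whose number is within $1$ of half the number of boundaries.
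\end{proof}

\subsection{Comparison with previous crossing bounds}
Lemma~\ref{lem:order} is modeled on the spanning paths of low crossing number of Chazelle and Welzl \cite{CW}, which have been used to speed up graph algorithms, for example in \cite{DHV}. Those paths require bounded VC dimension. Balls in a doubling space may have unbounded VC dimension \cite{HJLW}, and the remedy in \cite{HJLW} is to perturb the distances, which an exact algorithm cannot afford. We keep the distances and average over the radius instead. Our count within a shell is the familiar bound on the weight of spanning trees in doubling spaces (see \cite{Talwar}), applied around all centers and at all scales with a single tree.

\section{Exact Structural Risk Minimization}\label{sec:srm}

In this section, we turn the compression into algorithms.

\begin{thm}\label{thm:main}
Given a sample of size $n$ from a space of doubling dimension at most $d$, the following can be done deterministically.
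\begin{itemize}
\item[(a)] For any penalty $\phi$, exact SRM can be solved in time $\tilde O(n^{3-1/d})$.
\item[(b)] For any $\eps\in[1/n,1]$, the values of $k$ on the whole $\eps$-grid can be computed in time $(n^2+n^{2-1/d}/\eps)n^{o(1)}$.
\end{itemize}
\end{thm}

Corollary~\ref{cor:intervals} controls only the total size of the graphs, and some of them may remain large. If we followed the path $k$ from one jump to the next, all the augmentations might take place in the large ones. We therefore solve a decision problem in which each graph is searched only once. Part (a) will use neither maximum flow nor matrix multiplication.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The term $j=\mu$ in \eqref{eq:opt} corresponds to a constant classifier and is evaluated directly. It remains to find $\theta^*=\min_{j<\mu}(j+\phi(\beta_{j+1}))$ and a classifier attaining it.

\medskip\noindent\textbf{Testing a value.}
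Given $\theta$, apply Corollary~\ref{cor:intervals} with $\psi=\theta-\phi$ and $q=\mu-1$. This produces the nested graphs
\[
H_j=\{uv:\ j+\phi(\rho(u,v))>\theta\}.
\]
Since $\phi$ is nonincreasing, $H_j$ has a matching of size $j+1$ if and only if $j+\phi(\beta_{j+1})>\theta$.

Start with $M=\emptyset$ and go through $j=0,\ldots,\mu-1$. On reaching $j$, we hold a matching $M\subseteq H_j$ of size $j$, and we run one search in $H_j$. If it succeeds, we augment $M$, which then lies in $H_j\subseteq H_{j+1}$, and continue. If it fails, we stop. By the equivalence above, some search fails if and only if $\theta^*\le\theta$.

\medskip\noindent\textbf{Runtime of a test.}
Store $W$ in a balanced search tree, keyed by position in the ordering. To serve the calls $\Find(u)$, go through the intervals of $u$ once, and extract the members of $W$ from each by successor queries. The search in $H_j$ then takes time $O((n+I_j)\log n)$. By Corollary~\ref{cor:intervals} with $\Lambda=dn$, we have $\sum_jI_j=\tilde O(dn^{3-1/d})$. If $d\le\log_2n$, the factor $d$ is absorbed in the notation. Otherwise we use the trivial bound $\sum_jI_j\le n^3\le2n^{3-1/d}$. Thus a test takes time $\tilde O(n^{3-1/d})$.

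\medskip\noindent\textbf{Finding the optimum.}
The number $\theta^*$ has the form $z+f$, where $z\in\{0,\ldots,2n\}$ and $f$ is the fractional part of some $\phi(\rho(u,v))$. Sort these fractional parts. The $O(n^3)$ candidates are then ordered lexicographically by $(z,f)$, and each can be accessed by its rank. Binary search finds $\theta^*$ with $O(\log n)$ tests.

Finally, run the test at $\theta^*$. It fails at some $j<\mu$ and yields a vertex cover $C$ of $H_j$ of size $j$. Let $\gamma$ be the distance between the nonempty sets $U\setminus C$ and $V\setminus C$. Then $C$ covers $G_\gamma$. A pair realizing $\gamma$ is not an edge of $H_j$, so $|C|+\phi(\gamma)\le\theta^*$. Hence $(\gamma,C)$ is the required classifier.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write the grid as $\gamma_j=(1+\eps)^{j-q}$ for $1\le j\le q$, where $q=O(\eps^{-1}\log n)$. The function $\psi(\gamma)=q+\log_{1+\eps}\max\{\gamma,1/n\}$ is $O(1/\eps)$-regular. For $j\ge1$, the graph $H_j$ of Corollary~\ref{cor:intervals} is exactly $G_{\gamma_j}$. Therefore $\sum_j(n+I_j)=\tilde O(n^2+n^{2-1/d}/\eps)$.

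We find each matching number by a flow in a compressed network, in the manner of \cite{FM,CCCK}. Build a balanced binary tree whose leaves are $v_1,v_2,\ldots$ in order, with arcs of capacity $n$ directed toward the leaves. Each interval of $u$ is the union of the leaf sets of $O(\log n)$ nodes, and we add unit arcs from $u$ to those nodes. Add unit arcs from a source to each point of $U$, and from each point of $V$ to a sink.

The leaves reachable from $u$ are precisely its neighbors in $H_j$. So every matching gives a flow of the same value, and every integral flow decomposes into paths that give a matching. The network has $\tilde O(n+I_j)$ arcs, and summing the costs of the flow computations proves the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, we give evidence that the saving of $n^{1/d}$ cannot be increased without fast matrix multiplication. Algorithms that avoid it are informally called \emph{combinatorial}.

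We reduce from two problems on $r$-vertex graphs. The first is to detect a triangle. It is a standard conjecture that no combinatorial algorithm does this in time $O(r^{3-\eta})$ for any $\eta>0$ \cite{VW}. The second is to detect a \emph{simplicial} vertex, meaning one whose neighbors are pairwise adjacent. Kratsch and Spinrad \cite{KS} use it as a benchmark of hardness, and we know of no truly subcubic combinatorial algorithm for it. Our reductions use no matrix multiplication, and their statements do not depend on the informal term.

\begin{thm}\label{thm:lower}
Fix an integer $d\ge2$, and consider samples from spaces of doubling dimension at most $d$.
\begin{itemize}
\item[(a)] Let $1/d<a\le1$ and $\eta>0$. If the values of $k$ on the $n^{-a}$-grid can be computed in time $O(n^{2-1/d+a-\eta})$, then a triangle can be detected in time $O(r^{3-\eta}+r^{3-(a-1/d)})$.
\item[(b)] Let $\phi$ be the penalty \eqref{eq:phi}, with $\delta$ fixed. For a sufficiently large integer $h$, put
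\[
c=2^h,\qquad r=2^{(d-1)h}/4,\qquad n=64\cdot2^{dh}.
\]
From any $c(c+1)/2$ graphs with $r$ vertices each, one can construct in time $O(n^2)$ a sample of size $n$ such that $\OPT=n/4-1$ if one of the graphs has a simplicial vertex, and $\OPT=n/4$ otherwise.
\end{itemize}
\end{thm}

Part (a) matches the second term in Theorem~\ref{thm:main}(b). In part (b) we have $c^2r^3=\Theta(n^{3-1/d})$. Thus any polynomial improvement of Theorem~\ref{thm:main}(a) would search the batch in truly subcubic time per graph. Assuming that this is combinatorially impossible is stronger than assuming it for one graph. The weaker assumption still excludes time $O(n^{3-3/d-\eta})$ for $d\ge4$. To see this, pad the graph to an admissible size with a disjoint cycle of length at least $4$, and repeat it throughout the batch.

The proof needs two lemmas. The first lets us prescribe the distances between the classes. Let $T_h$ be the set of strings of length $h$ over the alphabet $\{0,1\}^d$.

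\begin{lem}\label{lem:clusters}
Let $d\ge1$ be an integer, let $\gamma_0>0$, and let $U,V$ be disjoint copies of subsets of $T_h$. Give two distinct points of the same class the distance $\gamma_02^{-p-1}$, where $p$ is the length of their longest common prefix. Choose any values $\rho(u,v)\ge\gamma_0$, for $u\in U$ and $v\in V$, that satisfy
\[
|\rho(u,v)-\rho(u',v)|\le\rho(u,u'),\qquad|\rho(u,v)-\rho(u,v')|\le\rho(v,v').
\]
Then $\rho$ is a metric on $U\cup V$ of doubling dimension at most $d$.
\end{lem}

\begin{proof}
Each class is an ultrametric of diameter at most $\gamma_0/2$. In a triangle that meets both classes, two of the triangle inequalities are assumed, and the third holds because $\gamma_0/2\le2\gamma_0$. A ball of radius at least $\gamma_0$ is covered by two balls of half the radius, one for each class. A smaller ball consists of the points of one class with a given prefix. Unless it is a single point, splitting it by the next letter covers it with at most $2^d$ balls of half the radius.
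\end{proof}

In particular, taking $\gamma_0=1/2$, the distances between the classes may be arbitrary numbers in $[1-2^{-h-1},1]$. This shows unconditionally that the term $n^2$ in Theorem~\ref{thm:main}(b) is necessary. Indeed, if all these distances equal $1$, an algorithm must read every one of them to know that $k(1)=0$.

The second lemma is a slight variant of a gadget of Dahlgaard \cite{Dahl}.

\begin{lem}\label{lem:gadget}
Let $Q$ be a tripartite graph with parts $X$, $Y$ and $Z=\{0,\ldots,K-1\}$. Put $N=|X|+|Y|$ and $b=N+2K$. In time $O(b^2)$ one can assign times in $\{0,\ldots,b\}$ to the edges of the complete $b\times b$ bipartite graph, so that the matching number $\nu(\tau)$ of the edges with time at most $\tau$ satisfies:
\begin{itemize}
\item[(i)] If $\tau=N+2z$ with $z\in Z$, then $\nu(\tau)=\tau+1$ when $z$ lies in a triangle of $Q$, and $\nu(\tau)=\tau$ when it does not.
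\item[(ii)] For all other $\tau\in\{0,\ldots,b-1\}$, we have $\nu(\tau)\ge\tau+1$.
\end{itemize}
\end{lem}

\begin{proof}
For $w\in X\cup Y$ and $z\in Z$, put vertices $w^+,s_z,t'_z$ on one side and $w^-,t_z,s'_z$ on the other. Below, $x\in X$ and $y\in Y$.
\begin{itemize}
\item Time $0$ goes to the \emph{wires} $w^+w^-$, and to $x^+y^-$ for each edge $xy$ of $Q$.
\item Time $N+2z$ goes to $s_zx^-$ for each edge $zx$ of $Q$, and to $y^+t_z$ for each edge $yz$.
\item Time $N+2z+1$ goes to the \emph{plugs} $s_zs'_z$ and $t'_zt_z$.
\end{itemize}
All remaining pairs get time $b$. The wires and plugs present at time $\tau$ form a matching $M$. Its size is $N$ if $\tau<N$, and $\tau+1$ if $\tau=N+2z+1$. This proves (ii).

If $\tau=N+2z$, then $|M|=\tau$, and every unmatched vertex other than $s_z,t_z$ is isolated. So $\nu(\tau)\le\tau+1$, with equality exactly when an augmenting path joins $s_z$ to $t_z$. Such a path cannot use a plug, since each plug has an endpoint of degree one. It must therefore have the form $s_z,x^-,x^+,y^-,y^+,t_z$, and this path exists exactly when $xyz$ is a triangle.
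\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Given a graph on $r$ vertices, with $r$ large, let $h$ be least with $2^{dh}\ge4r$. Put $K=\lfloor2^{-h-2}r^a\rfloor=\Theta(r^{a-1/d})$, and cover the vertex set by $\lceil r/K\rceil$ sets of size $K$. For each such set $Z$, apply Lemma~\ref{lem:gadget} with $X$ and $Y$ copies of the whole vertex set, and with adjacency inherited from the graph. Here $N=2r$ and $b\le4r$, so each side can be identified with a subset of $T_h$.

Let $n=2b$ and $\eps=n^{-a}$. Give a pair with time $\tau$ the distance $(1+\eps)^{\max\{\tau,N\}-b}$. These distances lie in $[1-2K\eps,1]$, and $2K\eps\le2^{-h-1}$, so Lemma~\ref{lem:clusters} applies with $\gamma_0=1/2$. For $N\le\tau<b$, the margin $(1+\eps)^{\tau+1-b}$ is on the grid, and the value of $k$ there is $\nu(\tau)$. The grid therefore reveals which vertices of $Z$ lie in triangles. Each set $Z$ costs $O(r^2+Kr^{2-\eta})$, and the claim follows.
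\end{proof}

This construction does not suffice for SRM. Its $\Theta(n)$ wires appear all at once, and the optimum avoids them by choosing a slightly smaller margin. To keep every part of the instance relevant, $k$ must grow at the rate at which $\phi$ falls. We arrange this by placing many small gadgets on a staircase.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $b=4r$ and $m=cb=2^{dh}$, so that $n=64m$. Index the given graphs by the pairs $(i,i')$ of nonnegative integers with $i+i'<c$. For each graph, form $Q$ on three copies $X,Y,Z$ of its vertex set. The pairs $zx$ and $yz$ are adjacent as in the graph, while $xy$ is an edge when $x$ and $y$ are distinct and nonadjacent in the graph. Then $z$ lies in a triangle of $Q$ if and only if it is not simplicial. Let $\nu_{i,i'}$ be the function that Lemma~\ref{lem:gadget} gives for $Q$.

\medskip\noindent\textbf{The staircase.}
Let $U$ and $V$ be copies of $T_h$. The \emph{index} of a string is the number in $\{0,\ldots,c-1\}$ whose binary digits, most significant first, are the first bits of its $h$ letters. The sets $U_i\subset U$ and $V_i\subset V$ of points with index $i$ have size $b$. For $i+i'<c$, place gadget $(i,i')$ on $U_i\times V_{i'}$ and add $(i+i')b$ to its times. All other pairs get time $m$.

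Let $\nu(t)$ be the matching number of the pairs with time at most $t$. We claim that for integers $0\le w<c$ and $0\le\tau<b$,
\begin{equation}\label{eq:stair}
\nu(wb+\tau)=wb+\min_{i+i'=w}\nu_{i,i'}(\tau).
\end{equation}
At time $wb+\tau$, the block $U_i\times V_{i'}$ is complete if $i+i'<w$, and empty if $i+i'>w$. Let $f$ be the minimum in \eqref{eq:stair}. Choose a matching of size $f$ in each of the $w+1$ blocks with $i+i'=w$. Then, for $0\le i<w$, match the remaining $b-f$ points of $U_i$ to the remaining $b-f$ points of $V_{w-1-i}$. This gives $(w+1)f+w(b-f)=wb+f$ edges. Conversely, let $(i,i')$ attain the minimum. The sets $U_0,\ldots,U_{i-1}$ and $V_0,\ldots,V_{i'-1}$, together with a minimum vertex cover of that block, form a vertex cover of size $wb+f$. This proves \eqref{eq:stair}.

By \eqref{eq:stair} and Lemma~\ref{lem:gadget}, we have $\nu(t)\ge t$ for all integers $0\le t<m$. Equality holds for some $t$ if and only if one of the graphs has a simplicial vertex.

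\medskip\noindent\textbf{The distances.}
For $0\le t\le m$, define $\ell(t)$ by $\phi(\ell(t))=n/4-t$, and give a pair with time $t$ the distance $\ell(t)$.\footnote{We treat these $m+1$ numbers as exact. It suffices to find them by bisection with an error of $1/10$ in the value of $\phi$. Then \eqref{eq:ell} still holds, and the two cases of the theorem remain distinguishable.} Let $\gamma_0=\ell(0)$.

On $[\ell(0),\ell(m)]$ we have $n/8\le\phi\le n/4$. For bounded $D$ the penalty is only $O(\sqrt n\log n)$, so on this range $D$ tends to infinity with $h$. For large $h$ it follows that $\ell(m)\le1/2$, and that $y\le1$ in \eqref{eq:slope}. The latter gives $-\gamma\phi'(\gamma)\ge d\,\phi(\gamma)/4\ge n/16$. Thus $\ln\ell(t)$ is increasing and $(16/n)$-Lipschitz. In particular $\ell(m)\le e^{1/4}\gamma_0<2\gamma_0$, and so
\begin{equation}\label{eq:ell}
|\ell(t)-\ell(t')|\le\frac{32\gamma_0}{n}|t-t'|=\frac{\gamma_0}{2m}|t-t'| .
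\end{equation}

Suppose that two points of one class have a common prefix of length $p$. Their indices differ by at most $2^{h-p}-1$. Every time in the block $U_i\times V_{i'}$ has the form $\min\{m,(i+i')b+\tau\}$ with $0\le\tau\le b$. Hence the times from these two points to any point of the other class differ by at most $2^{h-p}b=2^{-p}m$. By \eqref{eq:ell}, the corresponding distances differ by at most $\gamma_02^{-p-1}$. Lemma~\ref{lem:clusters} therefore applies.

Use that lemma again, with the same $\gamma_0$ and longer strings, to build a second space with $31m$ points of each label and all distances between its classes equal to $\ell(m)$. Put every point of the first space at distance $1$ from every point of the second. Both spaces have diameter at most $1/2$. So the union is a metric space with $n$ points and diameter $1$, and any ball that meets both parts is covered by two balls of half the radius. Its doubling dimension is thus at most $d$.

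\medskip\noindent\textbf{The optimum.}
For $\gamma>\ell(m)$ we have $k(\gamma)=n/2$. For $\gamma\le\ell(0)$ we have $k(\gamma)=0$, and the least value of the objective is $n/4$. For an integer $0\le t<m$ and $\ell(t)<\gamma\le\ell(t+1)$, we have $k(\gamma)=\nu(t)$, and the least value is
\[
\nu(t)+\phi(\ell(t+1))=n/4-1+(\nu(t)-t).
\]
Hence $\OPT=n/4-1$ if $\nu(t)=t$ for some $t<m$, and $\OPT=n/4$ otherwise.
\end{proof}

\section{The entire path in general metrics}\label{sec:path}

The jumps of $k$ may be arbitrarily close together. By Lemma~\ref{lem:clusters}, finding all of them is as hard in doubling dimension $1$ as for arbitrary edge lengths. By Lemma~\ref{lem:gadget}, it is at least as hard as detecting a triangle. In this section, we show that fast matrix multiplication finds them all in truly subcubic time.

\begin{thm}\label{thm:path}
For arbitrary lengths on $U\times V$, a deterministic algorithm with runtime
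\[
n^{3-\frac{3-\omega}{8-2\omega}+o(1)}
\]
computes the following for every $1\le j\le\mu$:
\begin{itemize}
\item[(a)] the bottleneck value $\beta_j$, and a matching of size $j$ attaining it;
\item[(b)] a vertex cover of $G_{\beta_j}$ of size $j-1$.
\end{itemize}
\end{thm}

The bound $\omega\le9/4$ \cite{OpenAI,Pass} gives the exponent $39/14<2.786$, and any bound $\omega<3$ gives a subcubic runtime. If $k(\gamma)=j-1$, then $\gamma\le\beta_j$, so the cover in (b) is optimal for $\gamma$. By \eqref{eq:opt}, the output solves exact SRM for all penalties at once.

The obstacle is that augmentation is sequential, both from one search to the next and within a search. We overcome the first dependence by using maximum flow to enter the path at many places. We overcome the second by periodically counting neighbors, since an outdated count can be corrected by subtraction. Fix an integer $1\le g\le\sqrt n$, and put $s=\lceil n/g\rceil$ and $p=\lceil n/g^2\rceil$.

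\begin{lem}\label{lem:batch}
Let $H$ be a bipartite graph on $U\cup V$, given by its adjacency matrix. For $i=1,\ldots,p$, let $F_i$ be a set of $O(n^2/g)$ further edges, and let $M_i$ be a matching in $H\cup F_i$. The $p$ searches for $M_i$ in $H\cup F_i$ can be performed in total time
\[
O(pn^2/g)+g\,n^{2+o(1)}p^{\omega-2}.
\]
\end{lem}

\begin{proof}
Split $V$ into at most $g$ groups of size at most $s$, and let $W_i$ be the set $W$ of search $i$. We proceed in rounds. At the start of a round we count, for every $i$, every $u\in U$ and every group, the $H$-neighbors of $u$ in that group that belong to $W_i$. For one group, this is the product of an $n\times s$ and an $s\times p$ zero-one matrix, which splits into $O(ns/p^2)$ products of $p\times p$ matrices. All the groups together take time $n^{2+o(1)}p^{\omega-2}$. We then advance each unfinished search until it ends or has deleted $s$ vertices in the current round. There are at most $g+1$ rounds, which accounts for the second term.

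To perform $\Find(u)$ in search $i$, first resume scanning the edges of $F_i$ at $u$. Since $W_i$ only shrinks, each edge of $F_i$ is examined at most once in the entire search. When these edges are exhausted, copy the at most $g$ counts for $u$. Go through the at most $s$ vertices that this search has deleted in the current round, and for each $H$-neighbor of $u$ among them, decrease the copied count of its group. The copies are now correct for the present $W_i$. If all are zero, then $u$ has no neighbor in $W_i$. Otherwise, scanning a group with a positive count produces one.

Apart from the scan of $F_i$, a call thus takes time $O(g+s)=O(n/g)$. Each search makes at most $n$ calls, which gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Sort the pairs of $U\times V$ by length, breaking ties arbitrarily, and let $E_t$ consist of the first $t$ pairs. Let $t_j$ be the least $t$ with $\nu(E_t)\ge j$. Then $t_1<\cdots<t_\mu$, the pair of rank $t_j$ has length $\beta_j$, and $G_{\beta_j}\subseteq E_{t_j-1}$. It suffices to find, for each $j$, the rank $t_j$, a matching of size $j$ in $E_{t_j}$, and a vertex cover of $E_{t_j-1}$ of size $j-1$.

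\medskip\noindent\textbf{Initialization.}
Cut the ranks into at most $g$ intervals $(\tau,\tau']$, called \emph{eras}, each of length at most $\lceil n^2/g\rceil$. Compute the matching numbers at their endpoints by maximum flow. The rank $t_j$ lies in $(\tau,\tau']$ exactly when $\nu(E_\tau)<j\le\nu(E_{\tau'})$. Cut this range of indices into \emph{runs} of $g$ consecutive indices, the last possibly shorter. Over all eras there are at most $n/g+g\le2n/g$ runs.

For the first index $j$ of each run, use binary search and maximum flow to find $t_j$ and a maximum matching of $E_{t_j-1}$. The initialization takes time $n^{3+o(1)}/g$.

\medskip\noindent\textbf{Processing a run.}
A run in the era $(\tau,\tau']$ handles its indices in increasing order. On reaching $j$, it holds a rank $t$ with $\tau\le t<t_j$, and a matching $M\subseteq E_t$ of size $j-1$. The initialization provides these for the first index.

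For $t\le t'\le\tau'$, a search for $M$ in $E_{t'}$ succeeds if and only if $t'\ge t_j$. Binary search therefore finds $t_j$ with $O(\log n)$ searches. The failed search in $E_{t_j-1}$ gives the vertex cover, and the successful one in $E_{t_j}$ gives a matching of size $j$. This matching and the rank $t=t_j$ restore the invariant. In all, a run makes $O(g\log n)$ searches, each in a graph consisting of $E_\tau$ and $O(n^2/g)$ further edges.

\medskip\noindent\textbf{Runtime.}
Divide the runs of each era into batches of $p$, the last possibly smaller. There are at most $2n/(gp)+g\le3g$ batches. The runs of a batch make their searches in lockstep, using Lemma~\ref{lem:batch} with $H=E_\tau$. The lemma is invoked $O(g^2\log n)$ times. Up to a factor $n^{o(1)}$, the total runtime is
\[
\frac{n^3}g+g^2\Big(\frac{pn^2}g+gn^2p^{\omega-2}\Big)
=O\Big(\frac{n^3}g+n^\omega g^{7-2\omega}\Big).
\]
Taking $g=\lfloor n^{(3-\omega)/(8-2\omega)}\rfloor\le n^{1/4}$ balances the two terms.
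\end{proof}

\subsection{Comparison with previous matching algorithms}
Theorem~\ref{thm:path} gives the matching number after every step of a sequence of edge insertions that is known in advance. Dahlgaard \cite{Dahl} showed that when the insertions arrive online, truly subcubic total time would refute the online matrix-vector conjecture. Under that conjecture, the offline and online problems are thus polynomially separated. Total time $O(n^\omega)$ was known when whole vertices arrive on one side \cite{vdBNS}, but this does not cover a growing distance threshold. Angrick et al.\ \cite{ACC} recently considered the sequence $\beta_1,\ldots,\beta_\mu$ for points on a line, and showed that it is at least as hard as $(\min,+)$-convolution.

Two ingredients of our proof have precedents. Cutting a sorted list into a shared dense part and a sparse remainder goes back to Matou\v sek's dominance product \cite{Mat}. Refreshing counts by periodic matrix multiplication appears in \cite{KS}.

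Theorem~\ref{thm:path} is faster than Theorem~\ref{thm:main}(a) when $d>14/3$. Our lower bounds do not determine the best exponent once fast matrix multiplication is allowed, either in low dimension or in general.

\end{document}
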